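\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{propsn}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\eop}{\hfill$\square$}

\title{A Short Proof of Coalitional Instability\\
under Equi-divisible Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the coalition formation game of Sultana and Kavitha, in
which $N$ identical players share congestible links, coordination is costly,
and a deviating coalition anticipates its worst equilibrium. Their main
theorem assumes at least $N$ links, each dividing its value equally among its
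users. It gives conditions on the link values under which: a) the grand
coalition is unstable at every communication cost; and b) at zero cost, the
grand coalition blocks every partition with sufficiently many coalitions.

We give a shorter, self-contained proof of the whole theorem. Statement a)
follows from the payoff guaranteed by one fixed strategy, with no computation
of best responses, no case analysis and no reduction to zero cost. Both forms
of statement b) follow from a single count. The argument also applies to mixed
equilibria. For pure equilibria at zero cost, we further determine exactly
which partitions the grand coalition blocks.
\end{abstract}

\section{Introduction}

Agents who share congestible resources have a reason to coordinate: a group
that spreads its members over different resources stops colliding with itself.
Such a group need not hold together, because coordination has a price and a
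subgroup may expect more on its own. Sultana and Kavitha \cite{SK} model this
tension as a partition form game. The coalitions of a partition play a
congestion game against one another, and its Nash equilibria (NEs) determine
their worths.

Congestion games among fixed coalitions were studied in \cite{HTW,FKS}. They
can fail to have a pure NE even on parallel links \cite{KS}. Another line of
work values a coalition by its \emph{safety level}, the payoff it can guarantee
whatever the outsiders do. This idea is classical \cite{vNM,Aumann}. It is
applied to congestion games in \cite{BPJ}, and a related worst-case value is
used for splittable routing in \cite{BO}. We keep the equilibrium-based worth
of \cite{SK} and use a guaranteed payoff only as a lower bound on it.

There are three theorems in \cite{SK}, and we retain their numbering. We take
Theorem~\ref{thm:main} as the main one. It has the longest proof, and it yields
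the conclusions that the grand coalition (GC) can be unstable and that there
may be no stable partition at all. We know of no earlier proof other than the
original.

Part (i) of that theorem concerns the instability of GC. The original proof
first reduces to zero communication cost, through Lemma~1, Proposition~1,
Theorem~1 and Corollary~1 of \cite{SK}. It then lets everyone but a best-paid
player deviate, splits the resulting NEs into two cases according to the link
of the excluded player, and derives and estimates a best response in each case.

We use the same deviating coalition and need none of the other steps.
\emph{If the $N-1$ deviators occupy the $N-1$ best links, the excluded player
can take from them at most half the value of the best link.} They do at least
this well in any NE, and the hypothesis of part (i) says that this already
beats their share in GC. This is the main simplification.

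Parts (ii) and (iii) have separate proofs in \cite{SK}, each of which moves a
player from a weak link to a strong one. We borrow that move and obtain both
parts from one count.

For completeness we also prove Theorems~\ref{thm:cost} and~\ref{thm:severe},
by compact arguments that remain close in spirit to the originals. Neither is
used for Theorem~\ref{thm:main}.

\section{Model and Preliminaries}

There are $N\ge2$ identical players and $M\ge N$ links $a_1,\dots,a_M$. A
strategy profile $\bphi$ assigns a link to every player. When $k$ players use
$a_p$, each receives the reward $\mu_p(k)\ge0$, which is non-increasing in $k$.
We call $\mu_p:=\mu_p(1)$ the \emph{value} of $a_p$, and order the links so that
\[
 \mu_1\ge\mu_2\ge\cdots\ge\mu_M>0 .
\]
A coalition is a non-empty set of players, and $\G$ denotes GC, the set of all
players. Let $R_\C(\bphi)$ be the total reward of the members of a coalition
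$\C$. At communication cost $\beta\ge0$, the utility of $\C$ is
\begin{equation}\label{eq:utility}
 U_\C(\bphi)=R_\C(\bphi)-(|\C|-1)\beta .
\end{equation}

\subsection*{Equilibria of a partition}

Let $\PP$ be a partition of the players into $|\PP|$ coalitions. A profile is an
NE of $\PP$ if no $\C\in\PP$ can raise \eqref{eq:utility} by reassigning its own
members. The \emph{worth} of $\C$ at an NE is its utility there. The set of NEs
does not depend on $\beta$. As in \cite{SK}, NEs are pure unless stated
otherwise, and every partition is assumed to have one.

\section{Blocking and Stability Notions}

The following notions are those of \cite{SK}. For a payoff vector
$\bpsi\in\mathbb{R}^N$, write $\psi(\C)=\sum_{j\in\C}\psi_j$. A
\emph{configuration} $(\PP,\bphi,\bpsi)$ consists of a partition, one of its NEs,
and a vector $\bpsi\ge0$ with $\psi(\C)=U_\C(\bphi)$ for all $\C\in\PP$.

A deviating coalition expects the least favourable arrangement of the outsiders
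and the least favourable NE. Its \emph{pessimal worth} is
\[
 \unu_\C=\min\{U_\C(\bphi):\ \bphi\text{ is an NE of some }\PP'\ni\C\}.
\]

\begin{defn}
A coalition $\C\notin\PP$ \emph{blocks} the configuration $(\PP,\bphi,\bpsi)$ if
$\psi(\C)<\unu_\C$. It blocks the partition $\PP$ if it blocks every
configuration of $\PP$. A configuration is \emph{stable} if no coalition blocks
it. A pair $(\PP,\bphi)$, or a partition $\PP$, is stable if it occurs in a
stable configuration.
\end{defn}

\section{Dependence on the Communication Cost}

Fix a partition $\PP$ and an NE $\bphi$ of it. Let $\unu^0_\C$ be the pessimal
worth at $\beta=0$. For $\C\notin\PP$ put
\begin{align*}
 D_\C&=\sum_{\B\in\PP}\frac{|\B\cap\C|}{|\B|}-1,\\
 \Gamma_\C&=\sum_{\B\in\PP}\frac{|\B\cap\C|}{|\B|}R_\B(\bphi)-\unu^0_\C .
\end{align*}
With $\max\emptyset=0$ and $\min\emptyset=\infty$, let
\begin{align*}
 \beta_d&=\max\{-\Gamma_\C/D_\C:\ \Gamma_\C<0<D_\C\},\\
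 \beta_u&=\min\{-\Gamma_\C/D_\C:\ D_\C<0\le\Gamma_\C\}.
\end{align*}
All proofs are in the Appendix.

\begin{thm}[{\cite[Theorem 1]{SK}}]\label{thm:cost}
If some $\C\notin\PP$ has $D_\C\le0$ and $\Gamma_\C<0$, then $(\PP,\bphi)$ is
unstable for every $\beta\ge0$. Otherwise it is stable exactly on the (possibly
empty) range $\beta_d\le\beta\le\beta_u$, and $\beta_u<\infty$ unless $\PP$
consists of singletons. \eop
\end{thm}

\section{Stable and Unstable Partitions}

\subsection{Severe congestion}

Here a shared link always pays less than sole use of $a_N$.

\begin{thm}[{\cite[Theorem 2]{SK}}]\label{thm:severe}
Suppose that $\mu_p(2)<\mu_N$ for every $p$, and that $\mu_{N+1}<\mu_N$ if
$M>N$.

i) The NEs of any partition are exactly the permutations of $(a_1,\dots,a_N)$.

ii) At $\beta=0$, every pair of a partition and one of its NEs is stable, and
hence so is every partition. \eop
\end{thm}

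The first hypothesis follows from the severe congestion conditions of
\cite{SK}. The second then follows from the assumption there that GC has a
unique optimizer.

\subsection{Equi-divisible congestion}

Now let each link divide its value equally among its users:
\begin{equation}\label{eq:equi}
 \mu_p(k)=\mu_p/k\quad\text{for all }p,k .
\end{equation}
Put $S=\mu_1+\cdots+\mu_N$ and $\bar\mu=S/N$. The main theorem is the following.

\begin{thm}[{\cite[Theorem 3]{SK}}]\label{thm:main}
Assume \eqref{eq:equi}.

i) If $\mu_N<\mu_1/2<\bar\mu-\mu_N$, then the partition $\{\G\}$ is unstable for
every $\beta\ge0$.

ii) If $\mu_1/2>\mu_k$ for some $2\le k\le N$, then at $\beta=0$ every partition
with $|\PP|\ge k$ is blocked by GC, and so is unstable.

iii) If $\mu_k/2>\mu_N$ for some $1\le k\le N-1$, then at $\beta=0$ every
partition with $|\PP|>N-k$ is blocked by GC, and so is unstable. \eop
\end{thm}

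\noindent{\bf Remarks:} (1) As observed in \cite{SK}, no partition is stable at
$\beta=0$ when part (i) applies and $\mu_{N-1}>2\mu_N$.

(2) The theorem remains true if mixed NEs are admitted and worths are expected
utilities (see the Appendix). No existence assumption is then needed, since
every finite game has a mixed NE \cite{Nash}.

(3) Parts (ii) and (iii) are sufficient conditions on the number of coalitions.
For pure NEs there is an exact condition, which involves only the size of the
largest coalition. It is not needed for Theorem~\ref{thm:main}.

\begin{propsn}\label{prop:exact}
Assume \eqref{eq:equi} and $\beta=0$, and let
\[
 L=\{p\le N:\ \mu_p>2\mu_N\ \text{ or }\ \mu_1>2\mu_p\}.
\]
Then GC blocks a partition $\PP\ne\{\G\}$ if and only if every coalition of
$\PP$ has fewer than $|L|$ members. \eop
\end{propsn}

\section*{Conclusions}

Under equi-divisible congestion with at least $N$ links, the instability
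theorem of \cite{SK} rests on two facts. First, $N-1$ players can secure the
total reward $S-\mu_N-\mu_1/2$. Second, in an NE with total reward $S$, two
players whose links differ in value by more than a factor of two belong to the
same coalition. Neither fact requires finding the NEs of any partition, so
their multiplicity causes no difficulty.

\begin{thebibliography}{9}

\bibitem{SK} R.~Sultana and V.~Kavitha, ``Cooperate or compete: Coalition
formation in congestion games,'' arXiv:2410.06797, 2024.

\bibitem{HTW} A.~Hayrapetyan, \'E.~Tardos, and T.~Wexler, ``The effect of
collusion in congestion games,'' in \emph{Proc. STOC}, 2006, pp.~89--98.

\bibitem{FKS} D.~Fotakis, S.~Kontogiannis, and P.~Spirakis, ``Atomic congestion
games among coalitions,'' in \emph{Proc. ICALP}, 2006.

\bibitem{KS} S.~Kuniavsky and R.~Smorodinsky, ``Equilibrium and potential in
coalitional congestion games,'' arXiv:1111.3933, 2011.

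\bibitem{vNM} J.~von Neumann and O.~Morgenstern, \emph{Theory of Games and
Economic Behavior}. Princeton University Press, 1944.

\bibitem{Aumann} R.~J. Aumann, ``The core of a cooperative game without side
payments,'' \emph{Trans. Amer. Math. Soc.}, vol.~98, pp.~539--552, 1961.

\bibitem{BPJ} Y.~Bachrach, M.~Polukarov, and N.~R. Jennings, ``The good, the bad
and the cautious: Safety level cooperative games,'' in \emph{Proc. WINE}, 2010.

\bibitem{BO} G.~Blocq and A.~Orda, ``Coalitions in routing games: A worst-case
perspective,'' arXiv:1310.3487, 2013.

\bibitem{Nash} J.~Nash, ``Non-cooperative games,'' \emph{Ann. of Math.},
vol.~54, pp.~286--295, 1951.

\end{thebibliography}

\section{Appendix}

The main proof comes first, as it uses only the definitions.

\medskip
\noindent\underline{\textbf{Proof of Theorem \ref{thm:main}:}}
By \eqref{eq:equi}, the total reward of all players is the sum of the values of
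the links in use. It is therefore at most $S$, with equality exactly when the
players occupy $a_1,\dots,a_N$, one each (up to relabelling links of equal
value). Call such a profile \emph{efficient}. In particular, the worth of GC is
$\unu_\G=S-(N-1)\beta$.

\smallskip
\noindent{\bf Part (i):} Take any configuration of $\{\G\}$, and let $\C$
consist of everyone but one best-paid player. Since $(N-1)^2\ge N(N-2)$,
\begin{align*}
 \psi(\C)&\le\tfrac{N-1}{N}\bigl(S-(N-1)\beta\bigr)\\
         &\le S-\bar\mu-(N-2)\beta .
\end{align*}
The coalition $\C$ can place one member on each of $a_1,\dots,a_{N-1}$. These
links have total value $S-\mu_N$, of which the single outsider takes at most
$\mu_1/2$, wherever it plays. In any NE, $\C$ does at least as well as with this
strategy, so
\[
 \unu_\C\ge S-\mu_N-\mu_1/2-(N-2)\beta .
\]
Hence $\unu_\C-\psi(\C)\ge\bar\mu-\mu_N-\mu_1/2>0$, and $\C$ blocks.

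\smallskip
\noindent{\bf Parts (ii) and (iii):} These are the cases $(i,j)=(1,k)$ and
$(i,j)=(k,N)$ of one claim: \emph{if $i<j\le N$ and $\mu_i>2\mu_j$, then at
$\beta=0$ GC blocks every partition with $|\PP|>j-i$.}

Such a partition does not contain $\G$. If GC fails to block one of its
configurations, then $\psi(\G)\ge S$, so the NE is efficient. In an efficient
NE, for $p,q\le N$,
\begin{equation}\label{eq:allies}
 \mu_p>2\mu_q\ \Rightarrow\ \text{the users of $a_p,a_q$ share a coalition},
\end{equation}
since otherwise the coalition using $a_q$ would gain $\mu_p/2-\mu_q>0$ by moving
that member to $a_p$. This applies whenever $p\le i$ and $q\ge j$, so one
coalition contains the users of $a_1,\dots,a_i$ and of $a_j,\dots,a_N$. Only
$j-i-1$ players remain. Thus $|\PP|\le j-i$, a contradiction. \eop

\medskip
\noindent\underline{\textbf{Proof of Remark (2):}}
The worth of GC is unchanged, and the guarantee in part (i) holds against a
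randomizing outsider. In parts (ii) and (iii), a mixed NE that GC does not block
has expected total reward $S$, so every profile in its support is efficient. Fix
one of them. Each coalition's strategy in it is a best response to the mixed
strategies of the others, who never place two players on one link. The move used
for \eqref{eq:allies} would therefore still gain at least $\mu_p/2-\mu_q$. So
\eqref{eq:allies} holds for this profile, and the same count applies. \eop

\medskip
\noindent\underline{\textbf{Proof of Proposition \ref{prop:exact}:}}
At $\beta=0$ every NE belongs to a configuration, so GC blocks $\PP$ exactly
when $\PP$ has no efficient NE.

Suppose there is an efficient NE. If $L\ne\emptyset$, then $\mu_1>2\mu_N$. By
\eqref{eq:allies}, the users of $a_1$ and $a_N$ share a coalition, which also
contains the user of $a_p$ for every $p\in L$. So some coalition has at least
$|L|$ members, as is trivially true when $L=\emptyset$.

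Conversely, suppose some coalition has at least $|L|$ members. Place the players
on $a_1,\dots,a_N$, one each, giving that coalition all links indexed by $L$.
Fix $\C\in\PP$, and let $m$ be the least value among its links. A link held by
an outsider has value at most $2m$, because $\mu_p>2\mu_q$ with $p,q\le N$
forces $p,q\in L$. An empty link has value at most $m$. A deviation that puts
$t$ members of $\C$ outside its original links thus earns at most $tm$ there.
It also vacates at least $t$ of the original links, which loses at least $tm$.
The profile is therefore an efficient NE. \eop

\medskip
\noindent\underline{\textbf{Proof of Theorem \ref{thm:cost}:}}
As in \cite{SK}, we reduce to the vector $\bpsi_f$ that splits the worth of each
coalition equally, here by the standard averaging argument. Since $\unu_\C$
depends only on $|\C|$, the stable payoff vectors of $(\PP,\bphi)$ form a convex
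set that is invariant under permutations within the coalitions of $\PP$. If this
set is non-empty, averaging over these permutations shows that it contains
$\bpsi_f$. By \eqref{eq:utility},
\[
 \psi_f(\C)-\unu_\C=\Gamma_\C+D_\C\beta .
\]
So the pair is stable exactly when $\Gamma_\C+D_\C\beta\ge0$ for all
$\C\notin\PP$. (These inequalities also ensure $\bpsi_f\ge0$, since a singleton
always has non-negative worth.) Solving them for $\beta\ge0$ gives the two
stated alternatives. In the second, a singleton $\C$ taken from a larger
coalition of $\PP$ has $D_\C<0$, hence $\Gamma_\C\ge0$, and so $\beta_u<\infty$.
\eop

\medskip
\noindent\underline{\textbf{Proof of Theorem \ref{thm:severe}:}}
{\bf Part (i):} Call a player \emph{misplaced} if it shares its link or uses
$a_p$ with $p>N$. Such a player earns less than $\mu_N$, and one of
$a_1,\dots,a_N$ is then empty. Moving it there raises its reward and lowers no
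one else's. So a best response of a coalition leaves none of its members
misplaced (compare \cite[Proposition~1]{KS}), and every NE is a permutation of
$(a_1,\dots,a_N)$.

Conversely, at such a permutation, a coalition avoids misplaced members only by
occupying exactly its current links. A best response exists by finiteness, so
its current strategy is one.

\smallskip
\noindent{\bf Part (ii):} Given an NE $\bphi$, pay each player its own reward.
For any coalition $\C$, part (i) shows that $\bphi$ is also an NE of a partition
containing $\C$. Hence $\unu_\C\le R_\C(\bphi)=\psi(\C)$ at $\beta=0$, and $\C$
does not block. \eop

\end{document}
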